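# Real Interference Alignment with Rational Gains and Many Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real symmetric $K$-user Gaussian Interference Channel (GIC) has $K/2$ Degrees-of-Freedom (DOF) when its cross gain is irrational. For a nonzero rational gain $n/m$ in lowest terms, the available upper bounds are below $K/2$ but still linear in $K$. We show that the DOF at a fixed rational gain is sublinear, and that the numerator determines how it grows. For $|n|\ge2$ it is asymptotic to $2K\log|n|/\log K$. For $n=-1$ its order lies between $\log K$ and $\log^2K$. For $n=1$ it is at most $2m^2$, however many users there are.

We also find the DOF per user up to an additive error that vanishes as $K\to\infty$, uniformly over all nonzero rational gains. It equals $2\log M/(4\log M+\log K)$, where $M=\max\{|n|,m/\sqrt K\}$.

Finally, consider all GICs whose gains are nonzero integers of modulus at most $N$. We prove that a symmetric channel is asymptotically the best of them in two regimes. For fixed $N\ge2$, the largest DOF is asymptotic to $2K\log N/\log K$. For $N=K^{1/(2s)}$, with $s$ a fixed positive integer, it is asymptotic to $K/(s+2)$.

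**Index Terms.** Interference channels, interference alignment, rational gains, multi-layer constellations, entropy of sums.

## I. Introduction

Interference alignment is attractive because it promises a throughput proportional to the number of users. A fully connected $K$-user GIC has at most $K/2$ DOF [1], and Cadambe and Jafar attained this bound for varying channels [2].

For constant channels the answer depends on the arithmetic of the gains. Etkin and Ordentlich attained $K/2$ with rational cross gains and irrational algebraic direct gains. They also proved that, for $K\ge3$, the DOF is strictly smaller when all gains are nonzero rationals [3].

Motahari, Oveis Gharan, and Khandani examined this phenomenon in the symmetric channel, which has a single parameter $h$ [4]. They attained $3/2$ for three users and every irrational $h$, and noted the extension to $K$ users. For $h=n/m$ they designed multi-layer constellations whose performance depends roughly on the larger of $n$ and $m$. A gap to the upper bounds remained.

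Much more is now known about channels with full DOF. Almost every channel has $K/2$ DOF [5]. The DOF has been expressed through information dimension [6] and Shannon entropy [7], and explicit conditions for $K/2$ are available [7], [8].

Less is known at rational gains. Layered schemes appear in [9] and [10]. The converse of [3] is a three-user bound averaged over triples, and [6] improves its dependence on the gains. A bound obtained by such averaging cannot fall below $K/3$. At finite power, [11] approximates the sum capacity of the symmetric channel outside an outage set of gains, and [12] gives upper bounds for large $K$. To our knowledge, these works do not determine how the DOF at a rational gain grows with $K$. That growth is the subject of this paper.

Section II summarizes the results. Section III removes the noise and presents the coding schemes. Section IV develops inequalities for the entropy of long sums. Section V applies them to fixed gains, and Section VI to gains that vary with $K$. Section VII concludes the paper.

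**Notation.** Logarithms are to base 2. Apart from Gaussian noise and noisy outputs, random variables take finitely many values. Unless stated otherwise, *all summands in a sum of random variables are independent copies*, even when a symbol is repeated. Thus $cU$ is one copy of $U$ multiplied by $c$, whereas $U^{(k)}$ denotes the sum of $k$ independent copies. The symbol $\tilde O$ hides a fixed power of $\log k$ or $\log K$. A rational gain is always written $n/m$ with $n\neq0$, $m\ge1$, and $\gcd(n,m)=1$.

## II. Main Contributions

The $K$-user GIC, $K\ge2$, is given by
$$y_i=\sum_{j=1}^Kh_{ij}x_j+z_i,\qquad i=1,\dots,K.$$
The real matrix $\mathbf H=(h_{ij})$ is constant and known to all nodes. The noises are standard Gaussian, and each input has power at most $P$. With $C_{\rm sum}(P)$ the sum capacity, the total DOF is
$$D(\mathbf H)=\limsup_{P\to\infty}\frac{C_{\rm sum}(P)}{\frac12\log P}.$$
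In the symmetric channel, $h_{ii}=1$ and $h_{ij}=h$ for $i\ne j$. Its total DOF is denoted by $D_K(h)$.

### A. Four Rates of Growth: The Numerator Decides

Theorem 2 divides the fixed nonzero gains into four classes as $K\to\infty$. The first row of the table is due to [4].

| Gain $h$ | Total DOF $D_K(h)$ |
|---|---|
| irrational | $K/2$ |
| $n/m$ with $\lvert n\rvert\ge2$ | $(2\log\lvert n\rvert+o(1))\,K/\log K$ |
| $-1/m$ | between $\frac19\log K$ and $2m^2(4+\log^2K)$ |
| $1/m$ | between $1$ and $2m^2$ |

In a large network, therefore, the discontinuity at a rational gain removes all but a vanishing fraction of the DOF. Rational gains also differ greatly from one another. The gain $2$ gives about $2K/\log K$ DOF, the gain $1/2$ never gives more than $8$, and the gain $-1/2$ gives a DOF that is unbounded but polylogarithmic.

### B. Across the Discontinuity: One Formula for All Rational Gains

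Theorem 3 shows that, uniformly in $n/m$,
$$\frac{D_K(n/m)}K=\frac{2\log M}{4\log M+\log K}+o(1),\qquad M=\max\Big\{|n|,\frac m{\sqrt K}\Big\}.\tag{1}$$
Hence the DOF per user tends to $1/2$ exactly when $\log M/\log K\to\infty$. The denominator enters (1) only after it exceeds $|n|\sqrt K$.

### C. General GICs: Two Regimes Where Asymmetry Does Not Help

Suppose all gains are nonzero integers of modulus at most $N$. For fixed $N\ge2$, Theorem 1 bounds the DOF by $(2\log N+o(1))K/\log K$. For $N=K^{1/(2s)}$ and a fixed integer $s\ge1$, Theorem 4 bounds it by $(1+o(1))K/(s+2)$. The symmetric channel with $h=\lfloor N\rfloor$ attains both bounds. For example, the best channel with integer gains up to $\sqrt K$ has $(1+o(1))K/3$ DOF.

### D. The Source of the Loss: Long Sums Hide Large Multiples

The interference at a receiver is a sum of $K-1$ independent signals. We show that adding a further copy of a typical interferer hardly changes its entropy, even if the copy is multiplied by an integer almost as large as $\sqrt K$. The interference therefore has room for a multi-layer constellation in base $n$ with about $\log K/(2\log|n|)$ layers. Each layer contributes at least the rate of one user. In this way the constellation of [4] becomes a tool for the converse.

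Our starting point is the submodularity of the entropy of independent sums [13], [14]. Expanding a multiplier in binary is a standard device for sums of dilates [6], [15], [16]. Our selection of users borrows the greedy argument of Erdős and Szekeres [17], and the passage to a spread subfamily used for sunflowers [18].

## III. Coding Scheme

### A. Removing the Noise

For independent inputs $X_1,\dots,X_K$, not all constant, put
$$I_i=\sum_{j\ne i}h_{ij}X_j,\qquad Y_i=h_{ii}X_i+I_i,\qquad R_i=H(Y_i)-H(I_i)=I(X_i;Y_i),$$
and let $\Delta=\sum_iR_i/\max_iH(Y_i)$. The following reduction is known. Part (b) is essentially the argument of [3].

**Lemma 1.** Let all entries of $\mathbf H$ be nonzero.

(a) $D(\mathbf H)\ge\Delta$ for any real inputs.

(b) If $\mathbf H$ has integer entries, then $D(\mathbf H)\le\sup\Delta$, where the supremum is over all $d$ and all inputs in $\mathbb Z^d$.

*Proof.* Proposition 1 of [7] states that, for every $\theta>0$,
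$$D(\mathbf H)\ge\sum_i\big[\min\{H(Y_i)/\theta,1\}-\min\{H(I_i)/\theta,1\}\big].$$
It uses multi-layer signals whose digits are copies of the $X_j$. Taking $\theta=\max_iH(Y_i)$ gives (a).

For (b), take a code of length $d$ with messages $W_j$. Let $X_j$ be the coordinatewise integer part of the $j$th codeword. The received word is $\mathbf y_i=Y_i+E_i$, where $E_i$ is the noise $\mathbf z_i$ plus a function of the messages with bounded coordinates. (Here $Y_i$ and $E_i$ may be dependent.) With $\mathrm h$ denoting differential entropy,
$$I(W_i;\mathbf y_i)\le I(W_i;Y_i)+\mathrm h(E_i)-\mathrm h(\mathbf z_i)\le R_i+O(d).$$
Every integer random variable $S$ satisfies the standard bound
$$H(S)\le\tfrac12\log\big(2\pi e(\operatorname{Var}S+\tfrac1{12})\big).\tag{2}$$
Hence $H(Y_i)\le\frac d2\log P+O(d)$ for $P\ge1$. The implied constants depend only on $\mathbf H$, so Fano's inequality gives (b). ∎

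Scaling $\mathbf H$ only rescales the power. For $h=n/m$ we may therefore take $h_{ii}=m$ and $h_{ij}=n$.

### B. Choosing the Digits

**Lemma 2.**

(a) If $|n|\ge2$, then $D_K(n/m)\ge 2K\log|n|/(4\log|n|+\log 2K)$.

(b) The lower bound in (1) holds uniformly in $n/m$.

(c) $D_K(-1/m)\ge\frac19\log K$.

*Proof.* All users employ the same law $X$, so each receiver sees $Y=mX+nS$ with $S=X^{(K-1)}$. If $X$ is uniform on $\{0,\dots,a-1\}$, then (2) gives
$$H(Y)\le H(X)+H(S)\le2\log a+\tfrac12\log2K.\tag{3}$$

(a) Take $a=|n|$. Then $Y$ modulo $n$ determines $X$, so $R_i=\log|n|$. Apply Lemma 1(a) and (3).

(b) If $\log M\le\sqrt{\log K}$, the right side of (1) is $o(1)$ and there is nothing to prove. Otherwise, if $M=|n|$, use (a).

In the remaining case $M=m/\sqrt K$, and we take $a=\lfloor M/\log K\rfloor$. By Chebyshev's inequality, $|S-\mathbb ES|<m/2$ except with probability at most $\log^{-2}K$. On this event, $Y$ modulo $m$ determines $S$, and then $Y$ determines $X$. Fano's inequality gives $R_i\ge(1-\log^{-2}K)\log a-1$. Since $\log a=(1+o(1))\log M\to\infty$, the claim follows from (3).

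(c) Let $X$ be Bernoulli with mean $1/K$. The nonnegative integer $S$ has mean below one, so $H(S)\le2$ and $H(Y)\le3$. The event $Y=m$ has probability at least $1/(eK)$, and it forces $X=1$. Write $I(X;Y)$ as the average divergence of the posterior from the prior, and keep only this event. This gives $R_i\ge(\log K)/(eK)$, and so $\Delta\ge(\log K)/(3e)$. ∎

## IV. Entropy of Long Sums

All variables in this section lie in $\mathbb Z^d$, and no estimate depends on $d$. The arguments are homogeneous in the entropies, so entropy may be measured in any unit.

### A. Basic Rules

Define
$$J(U\mid Z)=H(U+Z)-H(Z).$$
This is the mutual information between a signal $U$ and its observation in additive noise $Z$.

**Lemma 3.** The following hold for integers $a,b$ and $c\ne0$.

(a) $0\le J(U\mid Z+W)\le J(U\mid Z)\le H(U)$. Moreover, $J(cU\mid cZ)=J(U\mid Z)$ and $H(U)\le H(Z)+J(U\mid Z)$.

(b) $J(U+V\mid Z)=J(V\mid Z)+J(U\mid Z+V)\le J(U\mid Z)+J(V\mid Z)$.

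(c) $J(U\mid Z)\le J(U\mid V)+J(V\mid Z)$.

(d) $J((a+b)U\mid Z+W)\le J(aU\mid Z)+J(bU\mid W)$.

(e) $J(U\mid Z+W)\le J(U\mid Z+V)+J(-V\mid W)$.

*Proof.* Parts (a) and (b) follow from data processing and the definition. For (c), use $J(U\mid Z)\le J(U+V\mid Z)$, then (b) and (a).

In the rest of this proof, a repeated symbol denotes the same copy. The observations $aU+Z$ and $bU+W$ are independent given $U$, and their sum is $(a+b)U+Z+W$. This gives (d).

For (e), note that $U+Z+W$ is the sum of $U+Z+V$ and $W-V$. Therefore
$$I(U;U+Z+W)\le I(U;U+Z+V)+I(U;W-V\mid U+Z+V).$$
The last term is at most $I(U,Z,V;W-V)=J(-V\mid W)$. ∎

Parts (a)–(c) will often be used without comment.

### B. Hiding a Multiple of One Summand

**Lemma 4.** Let $U_1,\dots,U_k$ be independent, and put $H_0=H(U_1+\dots+U_k)$. For an integer $c$,
$$\sum_{i=1}^kJ\Big(cU_i\,\Big|\sum_{j\ne i}U_j\Big)\le\begin{cases}c^2H_0,&c>0,\\ c^2(4+\log^2k)H_0,&c<0.\end{cases}$$
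In particular, for every integer $c$,
$$J(cU\mid U^{(k)})\le\frac{c^2(4+\log^2k)}k\,H(U^{(k)}).\tag{4}$$

*Proof.* Write $S_A=\sum_{j\in A}U_j$. For uniformly random disjoint sets $A,B$ of sizes $a,r$, put
$$\psi_\pm(a,r)=\tfrac1r\,\mathbb E\,J(\pm S_B\mid S_A).$$
Both functions are nonincreasing in $a$. The sum $\psi_+(0,1)+\dots+\psi_+(a,1)$ is the mean entropy of a sum of $a+1$ of the variables, so it is at most $H_0$. Hence
$$\psi_+(a,r)\le\psi_+(a,1)\le H_0/(a+1).\tag{5}$$

Let $q=\lfloor(k-1)/|c|\rfloor+1$, so that $k/|c|\le q\le k$. For each $i$, choose $|c|$ random disjoint sets of $q-1$ other indices, and apply Lemma 3(d). The sum in the lemma is then at most $k|c|\,\psi_\pm(q-1,1)$, where the sign is that of $c$. For $c>0$ the result follows from (5).

For $c<0$ it suffices to prove
$$\psi_-(q-1,1)\le(4+\log^2k)H_0/q.\tag{6}$$
Suppose $a+u+2r\le k$, and let $Z,W,V,V'$ be the sums over random disjoint sets of sizes $a,u,r,r$. Lemma 3(e) and (a) give
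$$J(-V\mid Z+W)\le J(-V\mid Z-V')+J(V'\mid W),$$
$$\mathbb E\,J(-V\mid Z+W)\le\mathbb E\,J(-V'\mid Z).$$
Add the mean of the first inequality to the second. By Lemma 3(b) and (5),
$$\psi_-(a+u,r)\le\psi_-(a,2r)+\frac{H_0}{2(u+1)}.\tag{7}$$

If $q<4$, then (6) is trivial. Otherwise put $\ell=\lfloor\log(q/2)\rfloor$ and $u=\lfloor q/(2\ell)\rfloor$. Since $\ell u+2^\ell\le q\le k$, we may apply (7) $\ell$ times:
$$\psi_-(q-1,1)\le\psi_-(\ell u,1)\le\psi_-(0,2^\ell)+\frac{\ell H_0}{2(u+1)}\le\frac{4H_0}q+\frac{\ell^2H_0}q.$$
This proves (6). Taking the $U_i$ identically distributed gives (4). ∎

### C. Fixed Coefficients

**Lemma 5.** Fix nonzero integers $a,b$. As $k\to\infty$, uniformly in $U$,
$$J(bU\mid aU^{(k)})\le\frac{2\log|a|+o(1)}{\log k}\,H(U^{(k)}).$$

*Proof.* For $|a|=1$, use (4). Let $|a|\ge2$ and $Z=U^{(k)}$. We may assume that $U$ is not constant and choose the unit so that $H(Z)=1$.

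Let $L$ be the largest integer with $|b||a|^{L-1}\le\sqrt k/\log^3k$. Then $L\sim\log k/(2\log|a|)$. Form the multi-layer signals
$$T_0=0,\qquad T_l=bU+baU+\dots+ba^{l-1}U.$$
By (4), there is $\eta=O(\log^{-3}k)$ such that $J(T_l\mid Z)\le\eta$ for all $l\le L$. Since $T_l$ has the law of $bU+aT_{l-1}$, Lemma 3(c) gives
$$H(T_l)-H(T_{l-1})=J(bU\mid aT_{l-1})\ge J(bU\mid aZ)-\eta.$$
Summing over $l$ yields $L\,(J(bU\mid aZ)-\eta)\le H(T_L)\le1+\eta$. ∎

### D. Large Coefficients

For a real $Q\ge1$ and an integer $w\ge1$, define the binary multi-layer signal
$$[U]^w_Q=\sum_{i\ge0:\ 2^i\le Q}2^iU^{(w)}.$$
Note that $[aU+bV]^w_Q$ has the law of $a[U]^w_Q+b[V]^w_Q$.

**Lemma 6.** In (a) and (b), suppose that $H(U^{(k)})\le2$, $w\le k$, and $Q\le k^{O(1)}$.

(a) $J(cU\mid[U]^w_Q)=\tilde O(1/w)$ for every integer $c$ with $|c|\le Q$.

(b) $J(c[U]^w_Q\mid U^{(k)})=\tilde O(wc^2Q^2/k)$ for every integer $c$.

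(c) For any $U$ and $w$, the sequence $l\mapsto H([U]^w_{2^l})$, $l\ge0$, is nondecreasing and concave.

*Proof.* For (a), expand $|c|$ in binary. Lemma 3(d) gives the bound $(1+\log Q)J(\pm U\mid U^{(w)})$, to which (4) applies. For (b), apply (4) to each summand. For (c), the increment from $l$ to $l+1$ is $J(U^{(w)}\mid2[U]^w_{2^l})$, which is nonincreasing in $l$. ∎

**Lemma 7.** Fix $\beta>0$. Suppose that $H(U^{(k)})\le2$, and that $a,b$ are nonzero integers with $|a|\le k^\beta$ and $|b|\le k^{\beta+1/2}$. As $k\to\infty$, uniformly in $U,a,b$,
$$J(bU\mid aU^{(k)})\le2\beta\big(H(U^{(k)})-H(U)\big)+o(1).$$

*Proof.* Put $Z=U^{(k)}$. Fix an integer $\sigma\ge3$, and let
$$w=\lceil k^{1/\sigma^2}\rceil,\qquad r=\lfloor(\tfrac12-\tfrac1\sigma)\log k\rfloor,\qquad l=\lceil(\beta+\tfrac12)\log k\rceil.$$
For $0\le p\le\sigma$, write $T_p=[U]^{w^p}_{2^r}$ and $f_p(i)=H([U]^{w^p}_{2^i})$.

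Lemma 6(b) gives $J(T_p\mid Z)=o(1)$, so $f_p(r)\le H(Z)+o(1)\le3$. Consequently some $p<\sigma$ satisfies $f_{p+1}(r)-f_p(r)\le3/\sigma$.

The signal $bU+aT_p$ is a sum of $\tilde O(w^p)$ terms $cU$ with $|c|\le2^l$. By Lemma 6(a), its entropy is at most $f_{p+1}(l)+o(1)$. Hence
$$J(bU\mid aZ)\le J(bU\mid aT_p)+o(1)\le f_{p+1}(l)-f_{p+1}(r)+3/\sigma+o(1).$$
By concavity and the bound $f_{p+1}(0)\ge H(U)$,
$$f_{p+1}(l)-f_{p+1}(r)\le\frac{l-r}r\big(H(Z)-H(U)\big)+o(1).$$
Let $k\to\infty$ and then $\sigma\to\infty$. The ratio $(l-r)/r$ tends to $2\beta$. ∎

## V. Fixed Channel Gains

In each converse proof, we take arbitrary inputs as in Lemma 1(b) and choose the unit of entropy so that $\max_iH(Y_i)=1$. We must then bound $\sum_iR_i$. Note that
$$R_i\le H(X_i)\le1,\qquad H(I_i)\le1-R_i.$$

### A. Chains of Users

Adding the interferers one at a time and using Lemma 3(a) gives
$$\sum_{j\ne i}J(h_{ij}X_j\mid I_i)\le H(I_i)\le1.\tag{8}$$

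**Definition 1.** Fix a positive integer $B$. User $j$ is *hidden at* $i$ if $j\ne i$ and $J(h_{ij}X_j\mid I_i)\le1/B$. A sequence of users, relabeled $1,\dots,t$, is a *chain* if:

1. its users have a common direct gain $b$;
2. for $i<j$, user $j$ is hidden at $i$, and $h_{ij}=a_i$ depends only on $i$.

By (8), at most $B$ users, including $i$ itself, fail to be hidden at $i$.

**Lemma 8.** Fix $t$ and $\kappa$, and suppose that $\mathbf H$ has at most $\kappa$ distinct entries. Put $B=\lceil K/\log^2K\rceil$ and $k=\lceil K/\log^4K\rceil$. Then any set of users can be partitioned into chains of length $t$ and a remainder of size $O(K/\log^2K)$.

In a chain, put $S_i=X_{i+1}+\dots+X_t$ for $0\le i\le t$. For $1\le i\le t$ and any $Z$,
$$H(S_i^{(k)})\le1-R_i+O(\log^{-2}K),\tag{9}$$
$$R_i\le J(bS_i\mid a_iS_i^{(k)})+J(bX_i\mid bS_i+Z)+J(Z\mid I_i)+O(\log^{-2}K).\tag{10}$$
Moreover,
$$\sum_{i=1}^tJ(bX_i\mid bS_i+Z)=J(bS_0\mid Z).\tag{11}$$

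*Proof.* Take at least $\kappa B(2\kappa)^t$ users, and keep those with the most frequent direct gain. Choose a user $i$ from this pool. Discard the users not hidden at $i$, and of the rest keep those $j$ with the most frequent value of $h_{ij}$. The pool shrinks by a factor of at most $2\kappa$, so $t$ such steps produce a chain. Removing chains repeatedly gives the partition.

In a chain, $J(a_iS_i^{(k)}\mid I_i)\le tk/B=O(\log^{-2}K)$. This gives (9). It also gives (10), because
$$R_i=J(bX_i\mid I_i)\le J(bX_i\mid bS_i+Z)+J(Z\mid I_i)+J(bS_i\mid I_i),$$
and the last term is at most $J(bS_i\mid a_iS_i^{(k)})+tk/B$. The sum in (11) telescopes. ∎

### B. Bounded Integer Gains: At Most Order $K/\log K$ DOF

**Theorem 1.** Fix $N$. For a matrix with integer entries satisfying $1\le|h_{ij}|\le N$, put
$$\nu=\max_{i\ne j}\frac{|h_{ij}|}{\gcd(h_{ij},h_{ii})}.$$
As $K\to\infty$, uniformly over such matrices,
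$$D(\mathbf H)\le(2\log\nu+o(1))\frac K{\log K}.$$
For an integer $N\ge2$, the largest DOF of such a matrix is $(2\log N+o(1))K/\log K$.

*Proof.* The second statement follows from the first and Lemma 2(a).

Taking $Z=0$ in (10) would leave an error of order $1/t$ per user, which exceeds the desired bound. We construct a signal $Z$ that reduces this error by a factor of $\log K$. Let $\Lambda=\lfloor N\rfloor!$, a common multiple of the gains.

For $j\ne i$, put $U=h_{ij}X_j$, $\varepsilon_{ij}=J(U\mid I_i)$, and $q=\lceil\sqrt K\rceil$. Then $H(U^{(q)})\le1+q\varepsilon_{ij}$, so (4) gives
$$J(\Lambda X_j\mid I_i)\le J(\Lambda X_j\mid U^{(q)})+q\varepsilon_{ij}\le\tilde O(1/q)(1+q\varepsilon_{ij})+q\varepsilon_{ij}.$$
For $j=i$ the left side is at most one. By (8), for every $i$,
$$\sum_{j=1}^KJ(\Lambda X_j\mid I_i)=\tilde O(\sqrt K).$$

Draw $p=\lceil K^{1/4}\rceil$ user indices independently and uniformly. Given the indices, let $V$ be the sum of independent copies of the corresponding inputs. Averaging over the indices, $\mathbb E\,J(\Lambda V\mid I_i)=\tilde O(K^{-1/4})$, and hence $\mathbb E\,H(V)\le2$.

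The mean entropy gained by adding one more random user is nonincreasing in the number already drawn. Thus $\mathbb E\,K^{-1}\sum_iJ(X_i\mid V)\le2/p$. We may therefore fix the indices so that
$$\sum_i\big[J(X_i\mid V)+J(\Lambda V\mid I_i)\big]=\tilde O(K^{3/4}).$$
Discard the $\tilde O(K^{7/8})$ users whose term in this sum exceeds $K^{-1/8}$. All remaining $i,j$, *including $i=j$*, satisfy
$$J(\Lambda X_j\mid I_i)\le J(X_j\mid V)+J(\Lambda V\mid I_i)\le2K^{-1/8}.\tag{12}$$

Fix $t$, and apply Lemma 8 to the remaining users. In each chain take $Z=\Lambda S_0^{(k_0)}$, where $k_0=\lceil K^{1/10}\rceil$. By (12), $J(Z\mid I_i)=O(K^{-1/40})$, and so $H(Z)\le2$. Lemma 5 now gives
$$J(bS_0\mid Z)\le\frac{40\log\Lambda+o(1)}{\log K}.$$
After cancelling $\gcd(a_i,b)$, Lemma 5 and (9) also give
$$J(bS_i\mid a_iS_i^{(k)})\le\frac{2\log\nu+o(1)}{\log K}.$$

Sum (10) over all chains, using (11). The users outside the chains contribute $o(K/\log K)$. Therefore
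$$\sum_iR_i\le\Big(2\log\nu+\frac{40\log\Lambda}t+o(1)\Big)\frac K{\log K}.$$
Since $t$ is arbitrary, the proof is complete. ∎

### C. The Symmetric GIC: Rational Gains Fall into Three Classes

**Theorem 2.** Let $h=n/m$ be a fixed nonzero rational in lowest terms, with $m\ge1$.

(a) If $|n|\ge2$, then $D_K(h)=(2\log|n|+o(1))K/\log K$ as $K\to\infty$.

(b) If $n=-1$, then $\frac19\log K\le D_K(h)\le2m^2(4+\log^2K)$ for all $K\ge2$.

(c) If $n=1$, then $1\le D_K(h)\le2m^2$ for all $K\ge2$.

*Proof.* Part (a) follows from Lemma 2(a) and Theorem 1, in which $\nu=|n|$.

For $n=\pm1$ we have $R_i=J(nmX_i\mid\sum_{j\ne i}X_j)$, and
$$H(X_1+\dots+X_K)\le H(X_1)+H(I_1)\le2.$$
Lemma 4 with $c=nm$ gives both upper bounds. The lower bound in (b) is Lemma 2(c). The lower bound in (c) is attained by a single active user. ∎

**Remark 1.** For $m\ge2$ and $K\ge m^2$, the upper bound in (c) is tight up to a factor $O(\log m)$. To see this, let $\lfloor m^2/4\rfloor$ users send uniform bits and silence the others. By Hoeffding's inequality, a threshold test at an active receiver errs with probability at most $e^{-2}$. Each output has entropy $O(\log m)$, so $\Delta$ is at least of order $m^2/\log m$.

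## VI. Channel Gains That Vary with $K$

### A. The Symmetric GIC: DOF per User at All Rational Gains

**Theorem 3.** Let $M=\max\{|n|,m/\sqrt K\}$. Then
$$\lim_{K\to\infty}\ \sup_{n/m\ne0}\left|\frac{D_K(n/m)}K-\frac{2\log M}{4\log M+\log K}\right|=0,$$
where the supremum is over fractions in lowest terms with $m\ge1$.

*Proof.* Lemma 2(b) gives the lower bound. For the upper bound, take any sequence of gains, and pass to a subsequence along which $\log M/\log K\to\beta_0\in[0,\infty]$. If $\beta_0=\infty$, the bound $D_K\le K/2$ of [1] suffices.

Otherwise fix $\beta>\beta_0$ and $t$. Apply Lemma 8 with $\kappa=2$ and $Z=0$. For large $K$ we have $|n|\le k^\beta$ and $m\le k^{\beta+1/2}$. In a chain, $H(S_i)\ge H(X_{i+1})\ge R_{i+1}$ for $i<t$. Lemma 7, (9), and (10) therefore give
$$R_i\le2\beta(1-R_i-R_{i+1})+J(X_i\mid S_i)+o(1),\qquad i<t.$$
By (11), the terms $J(X_i\mid S_i)$ sum to at most $H(S_0)\le H(X_1)+H(I_1)\le2$. Hence
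$$(1+4\beta)\Big(\sum_{i=1}^tR_i-1\Big)\le2\beta t+2+o(1).$$

Summing over the chains gives
$$\frac{D_K}K\le\frac{2\beta}{1+4\beta}+\frac3t+o(1).$$
Let $t\to\infty$ and $\beta\downarrow\beta_0$. ∎

### B. Integer Gains up to $K^{1/(2s)}$: The Best DOF per User Is $1/(s+2)$

**Theorem 4.** Fix an integer $s\ge1$, and let $N=K^{1/(2s)}$. As $K\to\infty$, the largest DOF of a matrix with integer entries satisfying $1\le|h_{ij}|\le N$ is
$$\Big(\frac1{s+2}+o(1)\Big)K.$$

Lemma 2(a) with $h=\lfloor N\rfloor$ gives achievability. For the converse, there are now too many distinct gains for Lemma 8. We look instead for users whose cross gains become coprime after the inputs are rescaled.

Fix $t$ and $\delta\le1/20$, with $1/\delta$ a positive integer. In Definition 1, take $B=\lceil K^{1-4\delta}\rceil$.

**Lemma 9.** For large $K$, every set of at least $K^{1-\delta}$ users contains users $1,\dots,t$, after relabeling, with the following property. There are positive integers $b_j$ and nonzero integers $u_{ij}$, $i<j$, such that:

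1. user $j$ is hidden at $i$ whenever $i<j$;
2. $u_{ij}b_j=c_{ij}h_{ij}$ for integers $1\le c_{ij}\le K^\delta$;
3. for each $j$, the integers $u_{1j},\dots,u_{j-1,j}$ are pairwise coprime;
4. any two of the $b_j$ are within a factor $K^\delta$ of each other, and so are any two of the $|u_{ij}|$.

*Proof.* We first obtain properties 1–3 for a sequence of any fixed length $T$. Put $\eta=\delta/T^2$ and $\delta_r=\delta(\eta/4)^{r-1}$. Starting from the given set $A_0$, perform the following steps for $r=1,\dots,T$.

- Choose $j_r\in A_{r-1}$ that is hidden at all but at most $B$ members of $A_{r-1}$. Such a user exists by averaging. Delete the exceptional members, which include $j_r$.
- For each $q<r$, delete every $i$ with $\gcd(h_{ij_q},h_{j_rj_q})>g_qK^\eta$.
- Choose an integer $g_r\ge1$ that maximizes $g^{\delta_r}$ times the number of surviving $i$ with $g\mid h_{ij_r}$. Let $A_r$ be the set of surviving $i$ with $g_r\mid h_{ij_r}$.

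We claim that the deletions remove at most half of $A_{r-1}$. If so, then $g_r\le N$, and comparison with $g=1$ gives
$$|A_r|\ge\tfrac12K^{-\delta_r}|A_{r-1}|.\tag{13}$$

Assume (13) for the earlier steps. Then $|A_{r-1}|\ge2^{-T}K^{1-3\delta}$, so the first deletion removes $o(|A_{r-1}|)$ users.

For the second deletion, the maximality of $g_q$ shows that, for each integer $x\ge1$, at most $x^{-\delta_q}|A_q|$ members $i$ of $A_q$ satisfy $g_qx\mid h_{ij_q}$. The greatest common divisor in that deletion is a multiple of $g_q$. Also, $h_{j_rj_q}$ has $K^{o(1)}$ divisors [19]. Thus the number of users deleted on account of $q$ is at most $K^{o(1)-\eta\delta_q}|A_q|$. This is $o(|A_{r-1}|)$, because (13) gives $|A_{r-1}|\ge2^{-T}K^{-\eta\delta_q/2}|A_q|$. The claim follows.

List the chosen users in reverse order, so that property 1 holds. Let $j=j_q$. For the users $i$ preceding $j$, the integers $h'_{ij}=h_{ij}/g_q$ have pairwise greatest common divisors at most $K^\eta$. Let $G_j\le K^\delta$ be the product of these divisors, and set
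$$b_j=g_qG_j,\qquad u_{ij}=\frac{h'_{ij}}{\gcd(h'_{ij},G_j)},\qquad c_{ij}=\frac{G_j}{\gcd(h'_{ij},G_j)}.$$
Property 2 is immediate. A prime dividing both $u_{ij}$ and $u_{i'j}$ would divide both $h'_{ij}$ and $h'_{i'j}$ to a higher power than it divides $G_j$. This is impossible, so property 3 holds.

Finally, all $b_j$ and $|u_{ij}|$ lie in $[1,K]$. Cover this range by $1/\delta$ intervals whose endpoints have ratio $K^\delta$. If $T$ is large in terms of $t$ and $\delta$, the pigeonhole principle and Ramsey's theorem give a subsequence of length $t$ with property 4. ∎

*Proof of Theorem 4.* Let $t$ be a multiple of $s+1$. By Lemma 9, all but $o(K)$ users can be partitioned into sequences with properties 1–4. We bound the average rate in one such sequence. The constants in $O(\delta)$ and $O(1/t)$ below depend only on $s$.

Split the sequence into consecutive groups of $s+1$ users. Consider any group other than the last, and label its users $i=0,\dots,s$. Let $A$ be the set of all later users in the sequence. Write $U_j=b_jX_j$ for every user of the sequence, and put
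$$S=\sum_{j\in A}U_j,\qquad V_i=\sum_{j\in A}u_{ij}U_j,$$
$$k=\lceil K^{1-5\delta}\rceil,\qquad Q=K^{1/2-5\delta},\qquad N_1=NK^{2\delta},\qquad w=\lceil K^{\delta^2/(s+2)}\rceil.$$

*Step 1: Signals hidden in the interference.* For $j\in A$, property 1 gives $J(h_{ij}X_j^{(k)}\mid I_i)\le k/B=o(1)$. In particular $H(U_j^{(k)})\le2$, so Lemma 6 applies. By property 2 and Lemma 6(b), for every $W=O(K^\delta)$,
$$J([V_i]^W_Q\mid I_i)\le\tilde O(WK^{2\delta}Q^2/k)+tk/B=o(1).\tag{14}$$

Thus $\Phi(W)=\sum_{i=0}^sH([V_i]^W_Q)$ is at most $s+2$. By the pigeonhole principle, some $W=w^{(s+2)l}$ with $0\le l<1/\delta$ satisfies
$$\Phi(Ww^{s+2})-\Phi(W)=O(\delta).\tag{15}$$
Fix this $W$, and set
$$T_i=[V_i]^W_Q,\qquad L=[S]^{Ww}_{N^{s+1}}.$$
By (14),
$$H(T_i)\le1-R_i+o(1).\tag{16}$$

*Step 2: A lower bound on $H(L)$.* Properties 2 and 4 give $b_i|u_{ij}|\le N_1$. Hence $h_{ii}S+b_iT_i$ is a sum of $\tilde O(W)$ terms $cU_j$ with $j\in A$ and $|c|\le N^{s+1}$. By Lemma 6(a), its entropy is at most $H(L)+o(1)$. Using (14), scaling by $b_i$, and applying Lemma 3(c), we get
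$$R_i\le J(h_{ii}U_i\mid b_iT_i)+o(1)\le J(U_i\mid S)+H(L)-H(T_i)+o(1).\tag{17}$$

*Step 3: An upper bound on $H(L)$.* Let $x_0=\max\{1,N/\min|u_{ij}|\}$. Only $O(\log K)$ primes divide some $u_{ij}$. By Chebyshev's estimate for the number of primes, the interval $[x_0,x_0K^\delta]$ contains distinct primes $p_0,\dots,p_s$ that divide none of them.

Put $v_{ij}=p_iu_{ij}$. For each $j\in A$, the integers $v_{0j},\dots,v_{sj}$ are pairwise coprime. By properties 2 and 4, they satisfy $N\le|v_{ij}|\le N_1$. For $0\le i,r\le s$, define
$$F_i=\sum_{j\in A}v_{ij}\,[U_j]^{Ww^{s+2}}_{2N_1^s},\qquad E_r=\sum_{j\in A}v_{0j}\cdots v_{rj}\,[U_j]^{Ww^{s+2-r}}_{2N_1^{s-r}}.$$
Then $E_0=F_0$. For $r<s$, applying Lemma 6(a) to each summand of $E_{r+1}$ gives
$$J(E_{r+1}\mid E_r)=o(1),\qquad J(E_{r+1}\mid F_{r+1})=o(1).\tag{18}$$

By coprimality, every integer $c$ with $|c|\le N^{s+1}$ can be written as
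$$c=x\,v_{0j}\cdots v_{rj}+y\,v_{r+1,j},\qquad0\le x<|v_{r+1,j}|.$$
Here $x\le N_1$ and $|y|\le N^s+N_1^{r+1}\le2N_1^s$. Lemmas 3(d) and 6(a) show that $J(cU_j\mid E_r+F_{r+1})=\tilde O(1/(Ww^2))$. Since $L$ consists of $\tilde O(Ww)$ such terms,
$$H(L)\le H(E_r+F_{r+1})+o(1).\tag{19}$$

Lemma 3(a) gives
$$H(E_r+F_{r+1}+E_{r+1})+H(E_{r+1})\le H(E_r+E_{r+1})+H(F_{r+1}+E_{r+1}).$$
Together with (18) and (19), this yields
$$H(L)+H(E_{r+1})\le H(E_r)+H(F_{r+1})+o(1).$$
Summing over $r<s$, we obtain
$$sH(L)+H(E_s)\le\sum_{i=0}^sH(F_i)+o(1)\le\sum_{i=0}^sH(T_i)+O(\delta)+o(1).\tag{20}$$
For the last inequality, note that $F_i$ has the law of $p_i[V_i]^{Ww^{s+2}}_{2N_1^s}$, and that $\log(2N_1^s)/\log Q=1+O(\delta)+o(1)$. Lemma 6(c) and (15) then apply.

*Step 4: Averaging.* Let $\rho$ be the average rate in the present group, and $\rho'$ the average in the next group. We have $H(E_s)\ge\max_{j\in A}H(X_j)\ge\rho'$.

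Put $\varepsilon=J(U_0+\dots+U_s\mid S)$, so that $J(U_i\mid S)\le\varepsilon$ for every $i$ in the group. Average (17) over $i$, insert the result in (20), and use (16). This gives
$$(s+1)\rho+\rho'\le1+s\varepsilon+O(\delta)+o(1).\tag{21}$$

Over all groups, the terms $\varepsilon$ telescope to at most the entropy of the sum of all the $U_j$. That entropy is at most $s+1+H(L)$, with $L$ taken for the first group. By (20), it is bounded in terms of $s$ alone.

Summing (21) therefore shows that the average rate in the sequence is at most
$$\frac1{s+2}+O(1/t)+O(\delta)+o(1).$$
Let $K\to\infty$, and then let $t\to\infty$ and $\delta\to0$. ∎

## VII. Conclusion

At every fixed nonzero rational gain, the symmetric GIC has $o(K)$ DOF. When the numerator has modulus at least two, the DOF is asymptotic to $2K\log|n|/\log K$, and multi-layer signals with uniform digits attain it. The gains $1/m$ give bounded DOF, and the gains $-1/m$ give polylogarithmic DOF. Formula (1) describes the passage from these values to $K/2$. Among all channels with nonzero integer gains bounded by $N$, a symmetric channel is asymptotically optimal when $N\ge2$ is fixed and when $N=K^{1/(2s)}$ for a fixed integer $s\ge1$.

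Two questions are left open. The first is the exact order of $D_K(-1/m)$, which we have only placed between $\log K$ and $\log^2K$. The second concerns general matrices with $N=K^\beta$ when $1/(2\beta)$ is not an integer. There the best DOF per user lies asymptotically between $1/(2+\frac1{2\beta})$ and $1/(2+\lfloor\frac1{2\beta}\rfloor)$, by Lemma 2, Theorem 4, and [1].

## References

[1] A. Høst-Madsen and A. Nosratinia, "The multiplexing gain of wireless networks," *Proc. IEEE ISIT*, 2005.

[2] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[3] R. Etkin and E. Ordentlich, "The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, vol. 55, 2009; arXiv:0901.1695.

[4] A. S. Motahari, S. Oveis Gharan, and A. K. Khandani, "Real interference alignment with real numbers," arXiv:0908.1208.

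[5] A. S. Motahari, S. Oveis Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," arXiv:0908.2282.

[6] Y. Wu, S. Shamai, and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, vol. 61, pp. 256–279, 2015.

[7] D. Stotz and H. Bölcskei, "Characterizing degrees of freedom through additive combinatorics," *IEEE Trans. Inf. Theory*, vol. 62, 2016; arXiv:1506.01866.

[8] R. Gül, D. Stotz, S. A. Jafar, H. Bölcskei, and S. Shamai, "Canonical conditions for $K/2$ degrees of freedom," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[9] V. R. Cadambe, S. A. Jafar, and S. Shamai, "Interference alignment on the deterministic channel and application to fully connected AWGN interference networks," arXiv:0711.2547.

[10] A. Jafarian and S. Vishwanath, "Achievable rates for $K$-user Gaussian interference channels," arXiv:1109.5336.

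[11] O. Ordentlich, U. Erez, and B. Nazer, "The approximate sum capacity of the symmetric Gaussian $K$-user interference channel," arXiv:1206.0197.

[12] J. Nam, "Capacity bounds for the $K$-user Gaussian interference channel," arXiv:1506.03319.

[13] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

[14] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, vol. 19, pp. 603–639, 2010.

[15] B. Bukh, "Sums of dilates," *Combin. Probab. Comput.*, vol. 17, 2008.

[16] T. Tao, "Sum-difference exponents for boundedly many slopes, and rational complexity," arXiv:2511.15135.

[17] P. Erdős and G. Szekeres, "A combinatorial problem in geometry," *Compositio Math.*, vol. 2, 1935.

[18] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, vol. 194, 2021.

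[19] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 6th ed., Oxford University Press, 2008.
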